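# Counting Categories in Differential Competitive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The differential competitive law changes a synapse only while the postsynaptic signal changes. We ask how many categories it forms. We study a feedforward winner-take-all field whose neurons compete by activation and return to rest between independent training patterns, with the winner's signal lagging the pattern. Suppose the patterns come from a zero-mean mixture of $q$ nonsingular Gaussian clusters. Then with probability one the synaptic vectors divided by time converge, and at most $e^{Cq}$ neurons win a positive fraction of the trials. The constant $C$ is absolute. It does not depend on the number of neurons, the dimension, or the weights, centers, and covariances of the clusters. For log-concave clusters that satisfy a mild continuity condition, the same bound holds at every stable equilibrium and on almost every convergent run. The zero-mean hypothesis is essential. Without it, one uniform cluster in dimension $n$ can keep $n$ neurons in use with positive probability.

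## I. CATEGORIES, CLUSTERS, AND PROPELLERS

What does an unsupervised network learn from featureless noise? If it has a million competing neurons, will it report a million categories? Can a local learning law limit the number of categories when nobody tells it how many clusters the data contain?

Ordinary vector quantization sets no such limit. Each added neuron lowers the optimal quantization error of a density, so an optimal quantizer uses them all.

Kosko [10] introduced the *differential competitive* law, which gates learning by the velocity of the competing neuron's signal. He reduced its stability analysis to that of ordinary competitive learning, on the ground that the two laws often behave alike. Discrete versions were later studied as centroid estimators [9], [11]. We integrate the continuous law exactly over separated trials and find different behavior. Synaptic vectors do not settle at centroids. A few grow linearly, and the other neurons win a vanishing fraction of the trials.

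Our main result counts the neurons that remain. For a zero-mean mixture of $q$ nonsingular Gaussian clusters, almost surely at most $e^{Cq}$ remain. The same holds for the more general log-concave mixtures of Section II-B whenever the growth rates converge. The case $q=1$ is pure noise, and there the bound is an absolute constant.

The closest earlier mathematics concerns the *propeller problem* of Khot and Naor [7]. It asks for the partition $D_1,\dots,D_p$ of $R^n$ that maximizes

$$\sum_j\Big|\int_{D_j}xf(x)\,dx\Big|^2\tag{1}$$

when $f$ is the standard Gaussian density. Three sectors of angle $120^\circ$ attain the maximum. Heilman, Jagannath, and Naor [5] proved this in three dimensions, and recent preprints [14], [4] prove it in all higher dimensions. We shall see that differential competitive learning performs a stochastic ascent associated with (1).

Results on global maxima do not count the categories that learning finds. At a global maximum no two cells have first moments with a positive inner product, since merging them would increase (1) [7]. Learning makes only small changes, and Section VI shows that it can stop at partitions that fail this test. We therefore need a bound on all *locally* stable partitions.

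Rival-penalized competitive learning [21], [13] also discards surplus neurons. It does so by explicitly punishing the runner-up. In the model below no loser learns.

## II. DIFFERENTIAL COMPETITIVE LEARNING IN SEPARATED TRIALS

### A. One Trial

An input field of $n$ neurons feeds $p\ge2$ competing neurons. Neuron $j$ has synaptic vector $m_j\in R^n$ and signal $S_j$. If $x$ is the vector of input signals, the differential competitive law [10, eq. (11)] is

$$\dot m_j=\dot S_j\,[x-m_j].\tag{2}$$

It has an integrating factor:

$$\frac{d}{d\tau}\big(e^{S_j}m_j\big)=x\,\frac{d}{d\tau}e^{S_j}.\tag{3}$$

So the decay term in (2) causes no net forgetting over an interval in which $S_j$ returns to its starting value.

In a *trial* a pattern $\xi$ is presented with a fixed amplitude profile, $x(\tau)=a(\tau)\xi$. The neuron with the largest activation $\langle m_j,\xi\rangle$ at onset wins. Its signal follows a fixed absolutely continuous profile $s(\tau)$ that begins and ends at zero. The other signals stay at zero. By (3) the winner's vector changes by exactly $\kappa\xi$, where

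$$\kappa=\int a\,d(e^s).$$

This is a signed area in the $(a,e^s)$ plane. We say that the signal *lags* the pattern if $\kappa>0$, and we assume this. For instance, $\kappa=e-1$ if the signal rises to 1 while $a=1$ and falls to 0 after the pattern is removed.

Divide all synaptic vectors by $\kappa$ and let $t$ count trials. Then

$$m_j(t+1)=\begin{cases}m_j(t)+\xi_{t+1}&\text{if } j \text{ maximizes }\langle m_j(t),\xi_{t+1}\rangle,\\ m_j(t)&\text{otherwise.}\end{cases}\tag{4}$$

Recursion (4) is also a form of the greedy voting rule of correlation clustering [3], with inner products as similarities.

The initial vectors are distinct and independent of the patterns. If $j$ wins, then $\langle m_j-m_l,\xi\rangle\ge0$. So the distances $|m_j-m_l|$ never decrease, and the vectors stay distinct.

### B. The Patterns

The patterns $\xi_1,\xi_2,\dots$ are independent with density $f$. We call $f$ a *$q$-cluster density* if

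1) $f=f_1+\dots+f_q$, where each $f_i$ is log-concave with positive integral, and

2) every hyperplane through the origin meets the discontinuity set of each $f_i$ in a set of zero area.

Condition 2) holds for nonsingular Gaussian clusters. It holds for a cluster that is uniform on a convex body unless a facet of the body lies in a hyperplane through the origin. It holds for every zero-mean log-concave density, because the origin is then interior to the support.

We use two facts about log-concavity. First, marginals of log-concave functions are log-concave (Prékopa [17]). Second, a log-concave density $g$ on $R^d$ with zero mean and identity covariance satisfies

$$g(z)\le C_d\,e^{-c_d|z|},\tag{5}$$

with positive constants that depend only on $d$ [8]. In particular $f(x)\le Ce^{-c|x|}$ with constants that depend on $f$.

The letters $C$ and $c$ denote positive constants that may change from line to line. *Through Section V, $f$ is a $q$-cluster density with zero mean.*

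### C. Equilibria and the Lyapunov Function

Let $V=(v_1,v_2,\dots)$ be a finite list of vectors in $R^n$. Define

$$H(V)=E\max_j\langle v_j,\xi\rangle,\qquad L(V)=\tfrac12|V|^2-H(V).\tag{6}$$

The *decision cell* $D_j$ is the closed convex cone on which $\langle v_j,x\rangle$ attains the maximum. The function $H$ is convex and positively homogeneous. Where the vectors are distinct it is continuously differentiable, with

$$\nabla_jH(V)=\int_{D_j}xf(x)\,dx.\tag{7}$$

So $\nabla H$ is the mean increment in (4). The minimum of $L$ is $-1/2$ times the maximum of (1).

An *equilibrium with $k$ categories* is a list of $k$ distinct nonzero vectors such that

$$v_j=\int_{D_j}xf(x)\,dx\quad\text{for all }j.\tag{8}$$

Each cell then has positive probability. Hence each $v_j$ is a vertex of the convex hull of the list, and no three of the vectors are collinear. Also $\sum_jv_j=0$.

Let $\nu_{jl}$ be $(n-1)$-dimensional area on $D_j\cap D_l$, weighted by $f/|v_j-v_l|$. If $V$ moves with velocity $U=(u_j)$, this face moves with normal speed $\langle u_j-u_l,x\rangle/|v_j-v_l|$. Since no three vectors are collinear, the faces of one cell lie in different hyperplanes. Differentiating (7) gives

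$$\nabla^2H(V)[U,U]=\sum_{j<l}\int\langle u_j-u_l,x\rangle^2\,d\nu_{jl}.\tag{9}$$

For smooth $f$ this is the usual moving-boundary formula. Condition 2), the exponential bound on $f$, and dominated convergence extend its integrated form from mollifications of $f$ to $f$. They also show that the right side is continuous in $V$. So $H$ is $C^2$ near every equilibrium.

We call an equilibrium *stable* if $\nabla^2L=I-\nabla^2H$ is positive semidefinite there. Every equilibrium that locally minimizes $L$ is stable in this sense.

## III. CONVERGENCE OF GROWTH RATES

Put $V(t)=(m_1(t),\dots,m_p(t))/t$. Neuron $j$ *survives* if $m_j(t)/t$ does not tend to zero.

*Lemma 1:* Almost surely, if $V(t)$ converges, then at least two neurons survive and their limits form an equilibrium. The win frequency of a survivor tends to the probability of its cell. The win frequency of every other neuron tends to zero.

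*Proof.* Let $v_j=\lim m_j(t)/t$, and let $p_j(t)$ be the conditional probability that $j$ wins the next trial. Fix $l\ne j$, and let $e_t$ be the unit vector along $m_j(t)-m_l(t)$.

A win by $j$ increases $|m_j-m_l|$ by at least $|\langle e_t,\xi_{t+1}\rangle|$. The one-dimensional marginals of $f$ have uniformly bounded densities. So the conditional mean increase is at least $cp_j(t)^2$. If $v_j=v_l$, the martingale strong law gives $t^{-1}\sum_{s<t}p_j(s)^2\to0$. Then $j$ has win frequency zero, and $v_j=0$ by the Cauchy–Schwarz inequality.

The nonzero limits are therefore distinct. Not all limits vanish, since the frequencies sum to one. The limits sum to $E\xi=0$. So at least two are nonzero, and the largest of their inner products with $x$ is positive for almost every $x$.

Hence for almost every $x$ the winner is eventually the survivor whose limiting cell contains $x$. Dominated convergence and the martingale strong law give (8) and the stated frequencies. Q.E.D.

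A Lyapunov function alone does not prevent wandering along a continuum of equilibria. We exclude this with a gradient inequality, as Tadić [19] did for analytic objectives. Our $H$ is not analytic, so we use o-minimal structures [20]. We need three published results.

a) The Pfaffian closure of the globally subanalytic structure is o-minimal and defines the exponential. In it, a smooth function on a connected open definable set is definable if its gradient is definable (Speissegger [18]). "Definable" below refers to this structure.

b) The volumes of a semialgebraic family of bounded sets are polynomials in globally subanalytic functions of the parameters and their logarithms (Comte, Lion, and Rolin [2]). So they are definable.

c) Let $F$ be a positive definable $C^1$ function on a bounded open set. Then for some $\epsilon_0>0$ there is a continuous increasing $\varphi$ on $[0,\epsilon_0)$, of class $C^1$ on $(0,\epsilon_0)$, such that $\varphi'(F)|\nabla F|\ge1$ wherever $F<\epsilon_0$ (Kurdyka [12]). We may take $\varphi$ concave. Indeed $\varphi'$ is definable and hence monotone near zero, and if it is bounded there we can replace $\varphi$ by a linear function.

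### A. Convergence Theorem

*Suppose each cluster is Gaussian or is uniform on a semialgebraic convex body. Then $V(t)$ converges with probability one.*

*Proof.* We first show that $H$ is definable. A uniform cluster contributes a difference of two volumes of the kind in b).

For Gaussian clusters let $\Phi_d(a,\Sigma)$ be the $d$-variate centered normal distribution function with positive definite covariance $\Sigma$. Its derivative in $a_j$ is a univariate normal density times $\Phi_{d-1}$ at rational functions of $(a,\Sigma)$. Its derivatives in $\Sigma$ are constant multiples of its second derivatives in $a$ (Plackett [16]). So $\Phi_d$ is definable by a) and induction.

Now consider $E\max_j(a_j+G_j)$ with $G\sim N(0,\Sigma)$. Its derivatives in $a$ are values of $\Phi_{p-1}$, and it obeys the same identity in $\Sigma$. So it is definable, and so is its continuous extension to singular $\Sigma$. A Gaussian cluster contributes a multiple of this function at polynomial arguments. Thus $H$ and $L$ are definable.

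By (4) and (7),

$$V(t+1)-V(t)=\frac{-\nabla L(V(t))+\eta_{t+1}}{t+1},$$

where the martingale differences satisfy $|\eta_{t+1}|\le|\xi_{t+1}|+E|\xi|$. The strong law shows that $V(t)$ is bounded. Put $g_t=|\nabla L(V(t))|$. Convexity of $H$ gives

$$L(V(t+1))\le L(V(t))-\frac{g_t^2}{t+1}+\epsilon_t,\tag{10}$$

$$\epsilon_t=\frac{\langle\nabla L(V(t)),\eta_{t+1}\rangle}{t+1}+\tfrac12|V(t+1)-V(t)|^2.$$

The series $\sum t^{1/3}\epsilon_t$ converges almost surely. Its martingale terms have conditional variances $O(t^{-4/3})$, and its nonnegative terms have conditional means $O(t^{-5/3})$. Summation by parts gives $\sum_{s\ge t}\epsilon_s=o(t^{-1/3})$.

So $L(V(t))$ has a limit $L_\infty$, the tails $I_t=\sum_{s\ge t}g_s^2/(s+1)$ are finite, and for large $t$

$$L(V(t))-L_\infty\ge I_t-t^{-1/3}.\tag{11}$$

Fix such a sample path. Apply c) to $F=L-L_\infty$ on the set of lists of distinct vectors that have $F>0$ and lie in an open ball containing the path.

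Consider first the large $t$ with $I_t\ge2t^{-1/3}$. By (11) and concavity, $\varphi'(I_t/2)g_t\ge1$. Therefore

$$\frac{g_t}{t+1}\le\varphi'(I_t/2)(I_t-I_{t+1})\le2\big[\varphi(I_t/2)-\varphi(I_{t+1}/2)\big].$$

These terms have a finite sum.

Consider next the other $t$ in a block $[2^i,2^{i+1})$, and let $t'$ be the first of them. By Cauchy–Schwarz they contribute at most $\sqrt{I_{t'}}\le\sqrt2\,2^{-i/6}$ to $\sum g_t/(t+1)$.

So $\sum g_t/(t+1)<\infty$. The martingale series $\sum\eta_{t+1}/(t+1)$ also converges. Hence $V(t)$ converges. Q.E.D.

## IV. SAMPLING NOISE SELECTS STABLE EQUILIBRIA

Noise keeps stochastic approximations away from unstable points. This principle goes back to Hill, Lane, and Sudderth [6], Pemantle [15], and Brandière and Duflo [1]. Here the equilibria may be uncountable, and $H$ need not be smooth where the nonsurviving vectors meet at the origin. We therefore give a direct proof.

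For a set $A$ of neurons, let $\delta_t^A$ be the integral of $(1+|x|)^2f(x)$ over the patterns that a neuron outside $A$ would win at time $t$.

*Lemma 2:* Almost surely, if $V(t)$ converges with survivor set $A$ and $|A|\ge3$, then $\delta_t^A\le t^{-3/4}$ for all large $t$.

*Proof.* Constants here may depend on the path. Put

$$B_t=\sum_{j\notin A}|m_j(t)|+\Big|\sum_{j=1}^pm_j(t)\Big|.$$

Then $B_t=o(t)$. The average $\bar m$ of the surviving vectors has norm at most $B_t$.

Suppose a nonsurvivor wins at $x$. The numbers $\langle m_l-\bar m,x\rangle$, $l\in A$, are then at most $2B_t|x|$ and sum to zero. So their differences are at most $2pB_t|x|$. Three surviving limits are not collinear. Hence for large $t$ the projection of $x$ on a certain plane has length at most $CB_t|x|/t$. The exponential bound on $f$ gives

$$\delta_t^A\le C(B_t/t)^2.\tag{12}$$

In particular $\delta_t^A\le B_t/(4t)$ eventually.

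The sum of all the $m_j$ is a zero-mean random walk. The first sum in $B_t$ grows by at most $|\xi_{t+1}|$, and only when a nonsurvivor wins. Martingales whose increments have bounded variances are almost surely $O(t^{0.6})$. So for all $t\ge1$

$$B_t\le Ct^{0.6}+\sum_{1\le s<t}\frac{B_s}{4s}.$$

Induction gives $B_t\le2Ct^{0.6}$. Then (12) gives $\delta_t^A=O(t^{-0.8})$. Q.E.D.

### A. Selection Theorem

*Almost surely, if $V(t)$ converges and at least three neurons survive, then their limits form a stable equilibrium.*

*Proof.* The strategy is to run two independent copies from one late state and show that they separate.

Suppose the claim fails with positive probability for some survivor set $A$. Write $V_A(t)$ for the coordinates in $A$. For each integer $t_0$ and rational ball $O$, consider the event that $V_A(t)\in O$ and $\delta_t^A\le t^{-3/4}$ for all $t\ge t_0$. By Lévy's zero-one law, the conditional probabilities of these countably many events converge almost surely to their indicators.

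Choose one failing path on which this convergence and Lemmas 1 and 2 hold. Let $V^*$ be its limit in the coordinates $A$. The positive semidefinite matrix $Q=\nabla^2H(V^*)$ has largest eigenvalue $\lambda>1$.

Start two independent copies of (4) at time $T$ from the state of this path. Call the pair *good* if both copies satisfy

$$|V_A(t)-V^*|\le\epsilon,\qquad\delta_t^A\le t^{-3/4}\qquad(t\ge T).$$

For every fixed $\epsilon>0$, the pair is good with probability tending to one as $T\to\infty$.

Let $\Delta_t$ be the difference of the two lists $(m_j(t))_{j\in A}$, so that $\Delta_T=0$. For small $\epsilon$ a good pair satisfies

$$\Delta_{t+1}=(I+Q_t/t)\Delta_t+\eta_{t+1}+\zeta_t,\qquad|\zeta_t|\le2t^{-3/4}.\tag{13}$$

Here $\eta_{t+1}$ now denotes the martingale part of the increment of $\Delta$. The matrix $Q_t$ is the average of $\nabla^2H$ along the segment between the two values of $V_A(t)$. Thus $\sup_{t\ge T}\|Q_t-Q\|\to0$ in probability.

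Let $\Gamma$ be the covariance of one increment of (4) at $V^*$. It is nonsingular. Indeed a linear functional of that increment equals $\langle u_j,\xi\rangle$ on $D_j$. Every cell has positive probability and $\xi$ has a density, so the functional is almost surely constant only if all $u_j$ vanish.

The conditional covariances of $\eta_{t+1}$ tend to $2\Gamma$ in probability, uniformly in $t\ge T$. Their conditional fourth moments are bounded. By Gronwall's and Doob's inequalities, replacing $Q_t$ by $Q$ and deleting $\zeta_t$ changes $\Delta_{2T}$ by $o(\sqrt T)$ in probability. The martingale central limit theorem now shows that $\Delta_{2T}/\sqrt T$ tends in law to a Gaussian vector with nonsingular covariance

$$2\int_1^2(2/s)^Q\,\Gamma\,(2/s)^Q\,ds.\tag{14}$$

Let $\Pi$ project onto the top eigenspace of $Q$, and put

$$\Psi(\Delta)=|\Pi\Delta|-|(I-\Pi)\Delta|.$$

Choose $\gamma<\lambda$ larger than 1 and larger than every other eigenvalue of $Q$. Fix $\epsilon$ small. Then for a good pair, and for every $\Delta$,

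$$\Psi\big((I+Q_t/t)\Delta\big)\ge(1+\gamma/t)\Psi(\Delta).$$

For $t\ge2T$ put

$$N_t=\sum_{s=2T}^{t-1}(\eta_{s+1}+\zeta_s),\qquad\pi_t=\prod_{s=2T}^{t-1}(1+\gamma/s)\ge\frac t{2T}.$$

By (13), $\Delta_{t+1}-N_{t+1}=(I+Q_t/t)(\Delta_t-N_t)+Q_tN_t/t$. Since $\Psi$ is Lipschitz, iteration gives

$$\frac{\Psi(\Delta_t-N_t)}{\pi_t}\ge\Psi(\Delta_{2T})-CT\sum_{s\ge2T}\frac{|N_s|}{s^2}.\tag{15}$$

For a good pair $\Delta_t=O(t)$, and $N_t=o(t)$ almost surely. Since $\pi_t/t\to\infty$, the left side of (15) tends to zero. So the right side is nonpositive.

Given the history up to time $2T$, the martingale part of $N_s$ has mean norm at most $C\sqrt s$. With conditional probability at least $1/2$, it contributes at most $C_1\sqrt T$ to the last term of (15). The $\zeta$ part contributes $O(T^{1/4})$ for a good pair. By (14), the probability that $\Psi(\Delta_{2T})>2C_1\sqrt T$ tends to a positive limit.

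So for large $T$, with positive probability, the pair is good and the right side of (15) is positive. This is a contradiction. Q.E.D.

## V. HOW MANY CATEGORIES CAN BE STABLE?

We now bound the size of a stable equilibrium. All constants $C$ and $c$ in this section are *absolute*.

Two obstacles arise. Many categories might have comparable strengths, or their strengths might form a long descending cascade. Stability rules out the first case because it limits the mass near a cell. The second case fails because a very weak neuron wins only in a region that is thin in two directions. Such a region has too small a first moment to satisfy (8).

A single cluster need not have zero mean, so we need estimates for uncentered laws. Write $E(Y;A)$ for $E(Y1_A)$.

*Lemma 3:* a) If $Y$ has a log-concave density on the line and $P(A)>0$, then

$$E(|Y|\mid A)\ge cP(A)\,(EY^2)^{1/2}.\tag{16}$$

b) If $Z$ has a log-concave density on $R^d$, $d\in\{2,3\}$, and $EZZ^T=I$, then for $\alpha,\beta>0$

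$$E\big(|Z|;\,|Z_1|\le\alpha|Z|\big)\le C\alpha,\tag{17}$$

$$E\big(|Z|;\,|Z_1|\le\alpha|Z|,\ |Z_2|\le\beta|Z|\big)\le C\alpha\beta.\tag{18}$$

*Proof.* a) Let $EY^2=1$, with mean $b$ and variance $\sigma^2=1-b^2$. By (5) the density is at most $C\sigma^{-1}e^{-c|y-b|/\sigma}$. For $|y|\le1/2$, either $\sigma\ge1/2$ or $|y-b|\ge1/3$. So the density is at most $C$ there, and $P(|Y|\le\epsilon)\le C\epsilon$ for all $\epsilon$. Take $\epsilon=P(A)/(2C)$.

b) Write $EZ=be$ with $|e|=1$ and $0\le b<1$, and put $\sigma^2=1-b^2$. The covariance of $Z$ is $I-b^2ee^T$. Fix a unit vector $\theta$. For $t\ge0$ put $y=(t\langle\theta,e\rangle-b)/\sigma$. By (5) the density $g$ of $Z$ satisfies

$$g(t\theta)\le C\sigma^{-1}e^{-ct-c|y|}.$$

Also $1\le b+\sigma\le t|\langle\theta,e\rangle|+\sigma(|y|+1)$. Multiplying these inequalities gives

$$t^dg(t\theta)\le C\frac{|\langle\theta,e\rangle|}{\sigma}e^{-c|y|}+Ce^{-ct/2}.$$

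Hence $\int_0^\infty t^dg(t\theta)\,dt\le C$. In polar coordinates, the expectation of $|Z|$ over a cone is therefore at most $C$ times the volume of that cone inside the unit ball. For the cones in (17) and (18) these volumes are at most $8\alpha$ and $8\alpha\beta$. Q.E.D.

### A. Stable Category Theorem

*A stable equilibrium of a zero-mean $q$-cluster density has at most $e^{Cq}$ categories, where $C$ is an absolute constant.*

*Proof.* Let $v_1,\dots,v_k$ be the equilibrium, so that $k\ge2$. Put

$$X_j(x)=\langle v_j,x\rangle,\quad M=\max_jX_j,\quad h_j=M-X_j,\quad r_j=|v_j|^2.$$

The convex function $h_j$ is the margin by which neuron $j$ loses. Since $\sum_jX_j=0$,

$$M\ge0,\qquad0\le h_j\le kM,\qquad|X_j|\le kM.\tag{19}$$

The equilibrium condition (8) gives

$$\int_{D_j}Mf=r_j,\qquad\int_{D_l}h_jf=r_l-\langle v_j,v_l\rangle.\tag{20}$$

Let $\nu_j^i$ be the measure $\sum_{l\ne j}\nu_{jl}$ with $f_i$ in place of $f$. Move only neuron $j$ in (9). Stability gives

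$$\sum_i\int\langle u,x\rangle^2\,d\nu_j^i\le|u|^2\quad\text{for all }j\text{ and }u.\tag{21}$$

*Step 1: Choose one cluster.* Fix $j$. The clusters with $\int_{D_j}Mf_i\ge r_j/(2q)$ together supply at least half of $r_j$. By (21) with $u=v_j$, one of them satisfies $\int X_j^2\,d\nu_j^i\le2\int_{D_j}Mf_i$. Assign $j$ to such a cluster.

Some cluster $i$ receives a set $J$ of at least $k/q$ neurons. Let $\mu$ be the finite measure with density $f_i$, and write $\nu_j=\nu_j^i$. For $j\in J$ put

$$P_j=\mu(D_j),\qquad\rho_j=\int_{D_j}M\,d\mu,\qquad\ell_j=\rho_j/P_j.$$

Thus $\ell_j$ is the mean winning activation of neuron $j$ in this cluster. We have

$$\frac{r_j}{2q}\le\rho_j\le r_j,\qquad\int X_j^2\,d\nu_j\le2\rho_j.\tag{22}$$

The restriction of $\mu$ to $D_j$ is log-concave, and $M=X_j$ there. Cauchy–Schwarz and (16) give

$$P_j\ell_j^2\le\int_{D_j}M^2\,d\mu\le CP_j\ell_j^2.\tag{23}$$

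*Step 2: Little mass lies near a cell.* For any neuron $j$ and any linear function $Y$, define

$$G(a,b)=\int(Y+a)_+^2\,1\{X_l\le X_j+b\text{ for all }l\ne j\}\,d\mu.$$

Prékopa's theorem shows that $G$ is log-concave. Its partial derivatives at the origin are $2\int_{D_j}Y_+\,d\mu$ and, by the moving-boundary formula, $\int Y_+^2\,d\nu_j$. If $G_0=G(0,0)>0$, then $\log G$ lies below its tangent plane:

$$G(a,b)\le G_0\exp\left\{\frac{2a\int_{D_j}Y_+\,d\mu+b\int Y_+^2\,d\nu_j}{G_0}\right\}.\tag{24}$$

Take $j\in J$, $Y=X_j$, $b=\beta\ell_j$, and $a=(\beta+1)\ell_j$, with $\beta\ge0$. On $\{h_j\le b\}$ we have $X_j+a\ge\ell_j$. By (22) and (23) the exponent in (24) is at most $4\beta+2$. Hence

$$\mu(h_j\le\beta\ell_j)\le Ce^{4\beta}P_j.\tag{25}$$

*Step 3: Few categories are comparable.* Fix $j\in J$. Suppose $l\in J$ satisfies

$$|v_l|\ge|v_j|/2,\qquad\ell_l\le2\ell_j.\tag{26}$$

Since $h_j\ge0$ and $f_i\le f$, (20) and (22) give

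$$\int_{D_l}h_j\,d\mu\le3r_l\le6q\rho_l\le12q\,\ell_jP_l.$$

So at least half the mass of $D_l$ lies in $\{h_j\le24q\ell_j\}$. Also $P_l=\rho_l/\ell_l\ge P_j/(16q)$. The cells are disjoint up to null sets. By (25), at most

$$N=\lceil Cq\,e^{96q}\rceil$$

indices $l$ satisfy (26).

List $J$ in order of increasing $|v_j|$. Among any $N+1$ consecutive entries, the largest norm exceeds twice the smallest. Otherwise all of them would satisfy (26), with $j$ the entry of largest $\ell_j$.

Now start at any entry $j$. The $N+1$ entries that lie between $N$ and $2N$ places later all have norm above $2|v_j|$. One of them violates (26), so it has $\ell_l>2\ell_j$. Repeating this step, we find in $J$ a chain of

$$\lfloor(|J|-1)/(2N)\rfloor\tag{27}$$

steps, each of which at least doubles both $|v_j|$ and $\ell_j$.

*Step 4: Second moments are small in all but two cells.* We claim that for each $u$, all but at most two indices $l\in J$ satisfy

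$$\int_{D_l}\langle u,x\rangle^2\,d\mu\le Ck^2\ell_l|u|^2.\tag{28}$$

Let $|u|=1$ and $Y=\langle u,x\rangle$. Among all $k$ neurons choose $j$ to maximize $G_0=\int_{D_j}Y_+^2\,d\mu$. Then for every $b>0$

$$\int_{\{0<h_j\le b\}}Y_+^2\,d\mu\le kb.$$

For if $b\le G_0$, then (21) and (24) bound the integral by $G_0(e^{b/G_0}-1)\le2b$. If $b>G_0$, the integral is at most $kG_0$.

For $l\in J$ other than $j$, put $A_l=D_l\cap\{M\le2\ell_l\}$. By (19), $0<h_j\le2k\ell_l$ almost everywhere on $A_l$. So $\int_{A_l}Y_+^2\,d\mu\le2k^2\ell_l$. The same argument applies to $-Y$, with one more exceptional index.

The set $A_l$ carries at least half the mass of $D_l$. Applying (16) to the normalized restriction of $\mu$ to $D_l$ proves (28).

*Step 5: There is no long cascade.* Put $R=C_0k^6q^2$, with $C_0$ a large absolute constant. Suppose the chain in Step 3 has at least $6\lceil\log_2R\rceil$ steps. It then contains seven neurons such that both $|v_j|$ and $\ell_j$ grow by a factor of at least $R$ from each to the next.

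Label the smallest 3 and the next 2. Among the other five, choose one that satisfies (28) for both $u=v_2$ and $u=v_3$. Label it 1.

The convex set $K=\{h_1\le\ell_1\}$ contains $D_1$, and $\mu(K)\le CP_1$ by (25). Let $E_K$ and $\|\cdot\|$ denote expectation and $L^2$ norm for the normalized restriction of $\mu$ to $K$. This law is log-concave and gives $D_1$ probability at least $c$.

For $j=2,3$ put $\epsilon_j=|v_j|/\sqrt{\rho_1}$. Then $\epsilon_2\le\sqrt{2q}/R$. By (16), (23), and (28),

$$\|X_1\|\ge c\ell_1,\qquad\|X_j\|\le Ck\,\ell_1\epsilon_j\quad(j=2,3).\tag{29}$$

By (19), $K$ contains $\{M\le\ell_1/k\}$. So for $j=2,3$, (23) gives

$$\int_{D_j\setminus K}M\,d\mu\le\frac k{\ell_1}\int_{D_j}M^2\,d\mu\le\frac{Ck}{R}\rho_j\le\frac{\rho_j}2.$$

With (22) this yields

$$E_K(X_j;D_j)\ge c\,\ell_1\epsilon_j^2/q\quad(j=2,3).\tag{30}$$

Write $X_2=\alpha X_1+Y$, where $E_K(X_1Y)=0$. By (29), $|\alpha|\le Ck\epsilon_2\le1/(2k)$. On $D_2$ we have $|X_1|\le kX_2$. Hence $X_2\le2Y$ and $|X_1|\le2kY$ there. In particular $Y\ne0$.

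Apply (17) to $Z=(X_1/\|X_1\|,\,Y/\|Y\|)$. We obtain

$$E_K(X_2;D_2)\le Ck\|Y\|^2/\ell_1.$$

Comparison with (30) gives

$$\|Y\|\ge c\,\ell_1\epsilon_2/\sqrt{kq}.\tag{31}$$

So neuron 2 supplies a second direction, orthogonal to $X_1$, of about the size that its strength suggests.

Extend $Z$, if necessary, to an orthonormal basis of the span of $X_1$, $Y$, and $X_3$. Then $|X_3|\le\|X_3\|\,|Z|$. On $D_3$, (19) gives $|X_1|\le kX_3$ and $|Y|\le2kX_3$. Therefore (18), (29), and (31) give

$$E_K(X_3;D_3)\le\frac{Ck^2\|X_3\|^3}{\|X_1\|\,\|Y\|}\le Ck^5\sqrt{kq}\;\ell_1\frac{\epsilon_3^3}{\epsilon_2}.$$

Comparison with (30) yields

$$R\le\epsilon_2/\epsilon_3\le Ck^{11/2}q^{3/2}.$$

This is false when $C_0$ is large.

The number (27) is thus less than $6\lceil\log_2R\rceil$. Hence

$$k\le q|J|\le12qN\lceil\log_2(C_0k^6q^2)\rceil.$$

Since $N\le e^{Cq}$ and $\log k\le\sqrt k$, this implies $k\le e^{Cq}$ with a larger absolute constant. Q.E.D.

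The proof used the stability of only one neuron at a time. It never compared the equilibrium with a distant partition. The dimension $n$ did not enter because Lemma 3 was applied only to marginals of dimension at most three.

### B. Learned Category Theorem

*Let the patterns in (4) have a zero-mean $q$-cluster density on $R^n$. Let $p\ge2$, with any distinct initial vectors. Almost surely, if $V(t)$ converges, then the number $k$ of surviving neurons satisfies*

$$2\le k\le e^{Cq},$$

*where $C$ is absolute. Each survivor has a positive limiting win frequency. Every other neuron has limiting win frequency zero.*

*If each cluster is Gaussian or uniform on a semialgebraic convex body, then $V(t)$ converges and these conclusions hold with probability one.*

*Proof.* Lemma 1 gives $k\ge2$ and the frequencies. If $k\ge3$, the selection theorem makes the limiting equilibrium stable, and the stable category theorem bounds $k$. The last statement follows from the convergence theorem. Q.E.D.

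## VI. GENUINE CLUSTERS AND BIASED NOISE

Must the bound grow with $q$? Does the zero mean matter? The answer to both questions is yes.

Call a compact set $B$ of lists a *trap* if every vector of every list in $B$ is nonzero and some $V^*\in B$ has $L(V^*)<\min_{\partial B}L$. A trap remains a trap when $L$ is slightly perturbed in the uniform norm on $B$.

*Lemma 4:* Let $f$ be a mixture of log-concave densities, with any mean, whose support contains the origin. Suppose the initial synaptic vectors have an everywhere positive joint density. If there is a trap for $p$ neurons, then all $p$ survive with positive probability.

*Proof.* For any $T$, with positive probability the initial list is near $TV^*$ and the first $T$ patterns are near zero. Then $V(T)$ is as near $V^*$ as we wish.

Inequality (10) did not use the zero mean. Stop the process when it leaves $B$. By Doob's inequality and $\sum_{t\ge T}t^{-2}\to0$, the steps of $V$ after time $T$ and the partial sums $\sum_{s=T}^t\epsilon_s$ are uniformly small, with probability tending to one as $T\to\infty$.

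On that event $L(V(t))$ stays a fixed amount below $\min_{\partial B}L$. Since $L$ is Lipschitz on bounded sets, no small step can reach $\partial B$. So $V(t)$ stays in $B$ forever. Q.E.D.

### A. Many-Category Theorem

*Let the initial synaptic vectors have an everywhere positive joint density.*

*a) For each $q\ge2$ there is a zero-mean mixture of $q$ Gaussians in the plane for which $p=q$ neurons all survive with positive probability.*

*b) For each $n\ge2$ there is a uniform law on a parallelepiped in $R^n$, not required to have zero mean, for which $p=n$ neurons all survive with positive probability.*

*Proof.* a) Put mass $1/q$ at each vertex $y_j$ of a regular $q$-gon centered at the origin, or at two opposite points if $q=2$. Near $V^*=(y_j/q)$, neuron $j$ wins at $y_j$. There $L(V)=L(V^*)+|V-V^*|^2/2$. So a small ball about $V^*$ is a trap. It remains a trap when the point masses become narrow Gaussians. Apply Lemma 4.

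b) We construct by induction a parallelepiped in $R^n$, with the origin in its interior, whose uniform law has a trap for $n$ neurons. For $n=1$ take the interval $[-1,2]$. Then $L(v)=(v^2-v)/2$, and $[1/4,3/4]$ is a trap.

Suppose $x$ is uniform on such a parallelepiped in $R^n$, with mean $\bar x$, functions $H_n$ and $L_n$, and trap $B$. Let $y$ be independent of $x$ and uniform on $[-\delta^2,1]$. The pattern

$$\xi=\big(y,\ \delta(x-2y\bar x)\big)$$

is uniform on a parallelepiped in $R^{n+1}$ with the origin in its interior. We compute with the unnormalized measure $dy$. This multiplies $H$ by a constant and only rescales traps.

Use coordinates $a_j\in R$ and $b_j\in R^n$ defined by

$$v_0=(\tfrac12,0)+\delta^3(a_0,b_0),\qquad v_j=\delta^3(a_j,b_j)\quad(1\le j\le n).$$

Let these coordinates range over a bounded set. Neuron 0 wins where $y>C\delta^4$ and loses where $y<-C\delta^4$. In the strip between, all activations are $O(\delta^4)$. Assigning exactly the region $y>0$ to neuron 0 therefore changes $H$ by $O(\delta^8)$.

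The integral of $\xi$ over $y>0$ is $(1/2,0)$. For $y<0$ and $j\ge1$ we have $\langle v_j,\xi\rangle=\delta^4\langle b_j,x\rangle+O(\delta^5)$. Hence

$$H=\tfrac14+\tfrac12\delta^3a_0+\delta^6H_n(b_1,\dots,b_n)+O(\delta^7).$$

It follows that, uniformly on bounded sets as $\delta\to0$,

$$\delta^{-6}\big(L+\tfrac18\big)\to L_n(b_1,\dots,b_n)+\tfrac12|b_0|^2+\tfrac12\sum_{j=0}^na_j^2.$$

So for small $\delta$, the product of $B$ with the closed unit ball in $(b_0,a_0,\dots,a_n)$ gives a trap for $n+1$ neurons. This completes the induction. Apply Lemma 4. Q.E.D.

Part b) builds the cascade that Step 5 excluded. With zero mean the activations sum to zero, so a weak neuron can win only where all the strong activations are nearly zero. With a nonzero mean it can win wherever they are negative.

## VII. CONCLUSIONS

In separated trials with a lagging signal, the differential competitive law accumulates the patterns that each neuron wins. The limiting growth rates are first moments of decision cells. For zero-mean Gaussian mixtures the number of categories is almost surely bounded in terms of the number of clusters alone. Adding neurons or input dimensions cannot raise the bound. Centering the input is essential, since one biased cluster can support arbitrarily many categories as the dimension grows.

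The constant in the bound is very large, and we have not tried to reduce it. The greatest number of stable categories for $q$ clusters with zero overall mean lies between $q$ and $e^{Cq}$. We do not know its true order of growth.

For arbitrary log-concave clusters we have bounded the stable equilibria and the convergent runs, but we have not proved convergence. The analysis also leaves open overlapping trials, nearest-neighbor competition, and feedback to the input field.
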